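# Sequence Models Along the Shortest Path Identify Typical Links at Constant Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

SP4LP represents a link by running a sequence model over the GNN embeddings on a shortest path between its endpoints. Its known advantage over other link predictors rests on individual hand-built examples. We show that the advantage is generic and essentially as large as possible. In the random graph $G(n,c/n)$ with any fixed $c>1$, two message-passing layers let SP4LP narrow a typical link down to a bounded number of candidates. At any constant depth and number of hops, pure GNNs, NCN, NCNC, Neo-GNN, BUDDY, GDGNN, SEAL and NBFNet leave $n^{2-o(1)}$ candidates. With $L$ layers, SP4LP identifies all but an exponentially small fraction of connected links up to automorphism, and we determine the exact rate. The corresponding depth is $(1+o(1))\log_c\log\log n$ for horizontal GDGNN and $\log_c\log n+O(1)$ for pure GNNs and NCN. We also give a worst-case separation that holds at unlimited depth and against any fixed number of nested pooling operations.

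## 1 Introduction

Link predictors built on Graph Neural Networks (GNNs) must describe a pair of nodes, while message passing describes one node at a time. A scalable remedy is to compute node embeddings once and then combine those of selected nodes. NCN [2] selects the common neighbors, and GDGNN [3] selects nodes on shortest paths. SP4LP, introduced by Ferrini, Lachi, Longa, Lepri and Passerini [1], reads the embeddings on a shortest path in order.

The main theorem of [1] states that SP4LP is strictly more expressive than pure GNNs, NCN and two GDGNN encoders, and that neither Neo-GNN [4] nor BUDDY [5] is more expressive than SP4LP. Each separation is witnessed by one pair of links. The theorem does not say how many links benefit, or how close SP4LP comes to distinguishing all non-automorphic links. We strengthen it in three ways.

First, the separation is **generic**. On a sparse random graph, two-layer SP4LP confuses a typical link with boundedly many others. Every baseline above, at constant depth and hop count, confuses it with $n^{2-o(1)}$ others. So do SEAL [6] and NBFNet [7], which the theorem of [1] does not cover. The result holds even for the single-path implementation of SP4LP, with arbitrary tie-breaking.

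Second, the separation is **sharp**. We determine the depth at which SP4LP, horizontal GDGNN and pure GNNs start to identify links. The three depths lie on three different scales.

Third, in the worst case the separation is **independent of depth**. One pair of links defeats all baselines of the theorem in [1] at once, as well as every model with a prescribed number of nested poolings. We also show that SP4LP is incomparable with Neo-GNN, BUDDY and NCNC, and that the inclusion of vertical GDGNN claimed in [1] needs a restriction on the pooling function.

## 2 Preliminaries

Graphs are finite, simple and undirected, and carry node features. Isomorphisms preserve features unless stated otherwise. We write $d$ for graph distance and $B_r(x)$ for the ball of radius $r$ around $x$. Logarithms without a base are natural, and "whp" means with probability tending to one.

**Definition 2.1** (*link*). A **link** is a pair $(u,v)$ of distinct non-adjacent nodes, so there is no target edge to remove. Links $(u,v)$ and $(u',v')$ are **automorphic** if some automorphism maps $\{u,v\}$ to $\{u',v'\}$.

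**Definition 2.2** (*ambiguity*). A model is a class of functions $F((u,v),G)$. It **confuses** two links of $G$ if all its functions agree on them. The **ambiguity** of a link is the number of links confused with it. The model **identifies** a link if every link confused with it is automorphic to it.

**Definition 2.3** (*color, word and bag*). The **$L$-color** $U_L(x)$ is the isomorphism type of the rooted tree of non-backtracking walks of length at most $L$ from $x$. Each walk carries the feature of its last node. The **$L$-word** of a walk is the sequence of $L$-colors of its nodes, and its **$L$-bag** is the multiset of these colors.

The embedding computed by $L$ message-passing layers is a function of $U_L(x)$, and injective layers determine $U_L(x)$ [10–12]. As in the proofs of [1], learnable components range over all functions. A model is therefore described by the data it sees.

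**Definition 2.4** (*path models*). A **pure GNN** of depth $L$ sees $U_L(u)$ and $U_L(v)$. The following models see these colors and additional data.

- **SP4LP$_L$** sees the multiset of $L$-words of all shortest paths between $u$ and $v$, in both directions.
- **Single-path SP4LP$_L$** sees the $L$-word of one shortest path, selected by an arbitrary fixed rule.
- **Horizontal GDGNN** of depth $L$ sees the $L$-bag of one selected shortest path, with no distance cutoff. Our results also hold if it instead sees the multiset of bags of all shortest paths.

For disconnected endpoints, the two-term sequence $(u,v)$ replaces the path.

**Definition 2.5** (*local model*). Take the subgraph induced by $B_r(u)\cup B_r(v)$, and label each node $w$ with its feature and with the distances $d(u,w)$ and $d(v,w)$ in $G$. A model is **$r$-local** if, on each graph, its output depends only on the isomorphism type of this labeled subgraph.

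With $L$ layers and $k$ hops of structural features, the following are $(L+k+2)$-local: pure GNNs, NCN, NCNC, Neo-GNN, BUDDY, SEAL, NBFNet, and vertical GDGNN with or without degrees. Vertical GDGNN pools the neighbors of the endpoints that lie on some shortest path. BUDDY is taken with the exact counts that its sketches estimate.

**Definition 2.6** (*typical link*). Fix $c>1$ and let $G\sim G(n,c/n)$. Assign features from a fixed finite set in any way, possibly constant and possibly depending on the graph. A **typical link** is a uniformly random pair $(u,v)$, with the whole experiment conditioned on this pair being a link with connected endpoints.

**Definition 2.7** (*pooling rank*). Let $G^\circ$ be $G$ with its features erased. For a tuple $\bar w$ of nodes, let $\mathrm{tp}_0(\bar w)$ consist of the orbit of $\bar w$ under $\mathrm{Aut}(G^\circ)$ and the orbit of each entry under $\mathrm{Aut}(G)$. Set

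$$\mathrm{tp}_{k+1}(\bar w)=\big(\mathrm{tp}_k(\bar w),\ \{\!\{\mathrm{tp}_k(\bar w,z): z\in V\}\!\}\big).$$

A model has **pooling rank** at most $r$ if, on each graph, its output is a function of $\mathrm{tp}_r(u,v)$.

Such a model may use any equivariant node encoder, any invariant structural features of $G^\circ$, and $r$ nested poolings over nodes. For every depth and hop count, pure GNNs, Neo-GNN and BUDDY have rank $0$. NCN and vertical GDGNN have rank at most $1$, and NCNC has rank at most $2$.

## 3 Related Work

**Expressiveness of Link Representations.** The closest result is the theorem of Ferrini et al. [1]. Wang et al. [2] show that pooling embeddings over high-order neighborhoods is strictly more expressive than Neo-GNN and BUDDY. That family has pooling rank at most one, so Theorem 4.2 applies to it. Lachi et al. [8] compare link models by neighborhood radius and encoder strength. Shao et al. [9] measure the share of indistinguishable edges in a given graph, which is close in spirit to ambiguity. Kong et al. [3] prove a graph-level result for vertical GDGNN on almost all regular graphs. Our question concerns links within one graph and the depth needed to identify them.

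**Identification in Random Graphs.** Above the connectivity threshold, neighborhoods of constant radius identify nodes [13]. For constant average degree, Verbitsky and Zhukovskii [14] and Anastos, Kwan and Moore [15] analyze color refinement run to stabilization. In the same regime, reconstructing the graph from its neighborhoods requires radius of order $\log n$ [16], and Ding, Jiang and Ma [17] found the leading constant. We use their estimate for the isomorphism probability of two Galton–Watson trees to obtain the exact rate in Theorem 4.1(ii).

**Parity Constructions.** The example for Theorem 4.2 uses a movable parity twist, an idea of Cai, Fürer and Immerman [20], with the usual halving argument for Ehrenfeucht–Fraïssé games. The matching upper bound uses the doubling idea that also relates walk refinement to Weisfeiler–Leman refinement [21].

## 4 SP4LP: Identifying Links at Constant Depth

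Let $\gamma_c$ be the probability that two independent Galton–Watson trees with $\mathrm{Poisson}(c)$ offspring are isomorphic as rooted trees. Put $\alpha_c=c^2\gamma_c$. By [17, Lemma 2.2], $\alpha_c<1$.

**Theorem 4.1.** *Fix $c>1$ and let $(u,v)$ be a typical link. There is a constant $C=C(c)$ such that the following hold.*

*(i) The ambiguity of $(u,v)$ under SP4LP$_2$ is bounded in probability.*

*(ii) For every fixed $L\ge2$, SP4LP$_L$ fails to identify $(u,v)$ with probability at most $C\alpha_c^L+o(1)$. With constant features, it fails with probability at least $\alpha_c^L/C-o(1)$.*

*(iii) Let $c^r=o(\log n)$, and let $L\le(1-\varepsilon)\log_c\log\log n$ for a fixed $\varepsilon>0$. Whp the ambiguity of $(u,v)$ is $n^{2-o(1)}$ under every $r$-local model, under horizontal GDGNN of depth $L$, and under their concatenation.*

*(iv) Pure GNNs of depth $L$ identify $(u,v)$ whp if $c^L/\log n\to\infty$. Horizontal GDGNN of depth $L$ does so if $c^L/\log\log n\to\infty$.*

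*Part (i) and the upper bound in (ii) also hold for single-path SP4LP. For that variant, two layers cannot in general be replaced by one: with constant features and $c\ge5$, one layer leaves ambiguity $n^{\Omega(1)}$ whp.*

In particular, the least depth that identifies a typical link with probability at least $0.99$ is as follows.

| Model | Depth |
|---|---|
| Pure GNN, NCN, NCNC, vertical GDGNN | $\log_c\log n+O(1)$ |
| Horizontal GDGNN | $(1+o(1))\log_c\log\log n$ |
| SP4LP | $O(1)$ |

A typical shortest path has length $\ell\approx\log_c n$, and the graph has about $c^{2\ell}$ paths of that length. The proof shows that the depth-two surroundings of a path node take any given shape with probability at most $c^{-2.1}$. This margin excludes disjoint competitors. It also excludes shifted or reversed competitors, for which only half of the comparisons may be independent. The lower bounds follow by counting representations. Complete proofs are in Appendix A.

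Part (iv) shows that on random graphs the baselines eventually catch up by adding layers. In the worst case they cannot.

**Theorem 4.2.** *For every $r\ge0$ there is a connected graph with $40\cdot2^r+10$ nodes and maximum degree four that contains two links with these properties:*

- *every model of pooling rank at most $r$ confuses them, as does horizontal GDGNN of every depth;*
- *SP4LP distinguishes them, even with a single path and no message passing.*

*Conversely, SP4LP has pooling rank at most $\lceil\log_2n\rceil$ on graphs with at most $n$ nodes. Its worst-case pooling rank is thus $\log_2n+O(1)$.*

This yields all the separation and non-domination statements in the main theorem of [1] from a single example.

### 4.1 Further comparison with Neo-GNN, BUDDY, NCNC and GDGNN

Ferrini et al. leave open whether SP4LP subsumes Neo-GNN and BUDDY. It does not. Call two models *incomparable* if each distinguishes some pair of links that the other confuses.

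**Proposition 4.3.** *SP4LP of unrestricted depth is incomparable with Neo-GNN and BUDDY (with at least two hops), with NCNC, and with degree-free vertical GDGNN using sum pooling.*

The last case qualifies a claim of [1]. The simulation of vertical GDGNN given there counts a neighbor once for every shortest path through it. This is valid for pooling that ignores multiplicities, such as the maximum, but fails for sums. Our proofs do not use that inclusion.

## 5 Conclusion

On sparse random graphs, reading a shortest path in order identifies most connected links at a depth independent of the graph size. Discarding the order raises the required depth to order $\log\log\log n$. Keeping only the surroundings of the endpoints raises it to order $\log\log n$. In the worst case, replacing the sequence model takes logarithmically many nested poolings.

**Limitations.** These results concern distinguishability and give no guarantee about training or prediction accuracy. Typical links have distant endpoints, whereas most positive links in the benchmarks of [1] are short.

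**Future work.** Natural next steps are other degree distributions and links conditioned to have a prescribed distance.

## References

[1] F. Ferrini, V. Lachi, A. Longa, B. Lepri, A. Passerini. GNNs meet sequence models along the shortest-path: an expressive method for link prediction. arXiv:2507.07138.

[2] X. Wang, H. Yang, M. Zhang. Neural common neighbor with completion for link prediction. ICLR 2024.

[3] L. Kong, Y. Chen, M. Zhang. Geodesic graph neural network for efficient graph representation learning. NeurIPS 2022.

[4] S. Yun, S. Kim, J. Lee, J. Kang, H. J. Kim. Neo-GNNs: neighborhood overlap-aware graph neural networks for link prediction. NeurIPS 2021.

[5] B. P. Chamberlain et al. Graph neural networks for link prediction with subgraph sketching. ICLR 2023.

[6] M. Zhang, Y. Chen. Link prediction based on graph neural networks. NeurIPS 2018.

[7] Z. Zhu, Z. Zhang, L.-P. Xhonneux, J. Tang. Neural Bellman–Ford networks. NeurIPS 2021.

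[8] V. Lachi, F. Ferrini, A. Longa, B. Lepri, A. Passerini, M. Jaeger. Bridging theory and practice in link representation with graph neural networks. NeurIPS 2025.

[9] C. Shao, D. Loveland, T. Käfer, D. Koutra. Edge-level automorphism in GNNs: a quantitative framework and effective designs for link prediction. arXiv:2609.34729.

[10] K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR 2019.

[11] D. Angluin. Local and global properties in networks of processors. STOC 1980.

[12] A. Krebs, O. Verbitsky. Universal covers, color refinement, and two-variable counting logic: lower bounds for the depth. LICS 2015.

[13] J. Gaudio, M. Z. Rácz, A. Sridhar. Average-case and smoothed analysis of graph isomorphism. arXiv:2211.16454.

[14] O. Verbitsky, M. Zhukovskii. Canonical labelling of sparse random graphs. arXiv:2409.18109.

[15] M. Anastos, M. Kwan, B. Moore. Smoothed analysis for graph isomorphism. arXiv:2410.06095.

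[16] E. Mossel, N. Ross. Shotgun assembly of labeled graphs. IEEE Trans. Netw. Sci. Eng., 2019.

[17] J. Ding, Y. Jiang, H. Ma. Shotgun threshold for sparse Erdős–Rényi graphs. arXiv:2208.09876.

[18] H. van den Esker, R. van der Hofstad, G. Hooghiemstra. Universality for the distance in finite variance random graphs. J. Stat. Phys., 2008. Extended version: arXiv:math/0605414.

[19] N. H. Bingham, R. A. Doney. Asymptotic properties of supercritical branching processes I. Adv. Appl. Probab., 1974.

[20] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica, 1992.

[21] M. Lichter, I. Ponomarenko, P. Schweitzer. Walk refinement, walk logic, and the iteration number of the Weisfeiler–Leman algorithm. LICS 2019.

## Appendix A: Proofs

### A.1 Notation and known results

Let $T$ be a $\mathrm{Poisson}(c)$ Galton–Watson tree, $T|_L$ its truncation at depth $L$, $Z_k$ its number of nodes at depth $k$, and $\zeta>0$ its survival probability. A *branch* of a rooted tree is the subtree at a child of the root. We use the following known facts.

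**(F1)** Two fixed nodes of $G(n,c/n)$ are connected with probability tending to $\zeta^2$. Conditionally on this, $d(u,v)-\log_cn$ is bounded in probability [18, Corollary 1.2].

**(F2)** For every $s\ge1$, $\sup_k\mathbb E(Z_k/c^k)^s<\infty$ [19].

**(F3)** Let $\pi_L(\lambda)$ be the probability that two independent $\mathrm{Poisson}(\lambda)$ trees both reach depth $L$ and are isomorphic up to that depth. For each fixed $\lambda>0$, $\pi_L(\lambda)=\Theta(\alpha_\lambda^L)$. Conditioned on being finite, $T$ is a $\mathrm{Poisson}(c_*)$ tree with $c_*=c(1-\zeta)<1$, and $\alpha_{c_*}=\alpha_c$ [17, Lemmas 2.2 and 2.3].

A statement depending on an integer $K$ holds *typically* if its failure probability tends to zero when first $n\to\infty$ and then $K\to\infty$. Write $\mathbb P_H$ for the law of $G(n,c/n)$ conditioned only on containing a fixed graph $H$.

Fix $\Lambda$. The expected number of $u$–$v$ paths of length $\ell$ is at most $c^\ell/n$. Hence, for any property $\mathcal B$ of a path in the featureless graph, and considering only lengths with $|\ell-\log_cn|\le\Lambda$,

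$$\mathbb P(\text{some }u\text{–}v\text{ path in }G\text{ has }\mathcal B)\le(2\Lambda+1)c^\Lambda\max_P\mathbb P_P(P\text{ has }\mathcal B).\tag{1}$$

Conditioning on connectivity costs a constant factor. By (F1) and (1), to show that all shortest paths of a typical link have a property, whp or typically, it suffices to work under $\mathbb P_P$ with a fixed path $P$ of length $\ell=\log_cn+O(1)$. The same count shows that the number of shortest paths is bounded in probability.

Whenever we bound the probability that two trees are isomorphic, we erase their features. This only enlarges the event.

### A.2 Side trees

For $H\subseteq G$ and $x\in V(H)$, the *side tree* $S_L(x;H)$ is obtained from $U_L(x)$ by deleting the branches whose first edge lies in $H$.

**Lemma A.1.** *(a) The $L$-word of a path $P=(x_0,\dots,x_\ell)$ determines every $S_L(x_i;P)$.*

*(b) If $U_{L+K}(x)=U_{L+K}(x')$, every path of length at most $K$ from $x$ has the same $L$-word as some non-backtracking walk from $x'$.*

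*Proof.* For an edge $xy$, let $W_k(x,y)$ be $U_k(y)$ without the branch through $x$. For $k=0$ this is $U_0(y)$. For $k\ge1$ it arises from $U_k(y)$ by deleting one branch of type $W_{k-1}(y,x)$. By induction, $U_k(x)$ and $U_k(y)$ determine $W_k(x,y)$. Deleting the branches $W_{L-1}(x_i,x_{i\pm1})$, where they exist, from $U_L(x_i)$ proves (a).

For (b), the path is a downward path from the root of $U_{L+K}(x)$. The ball of radius $L$ around each of its nodes in that tree is the corresponding $L$-color. Take the image of the path under an isomorphism. ∎

Set $q=c^{-21/10}$ and $p_L(\tau)=\mathbb P(T|_L\cong\tau)$.

**Lemma A.2.** *Let $L\ge2$, and let $\tau$ have $z$ nodes at depth $L-2$. Then $p_L(\tau)\le\min(q,c^{-z})$.*

*Proof.* Every atom of $\mathrm{Poisson}(\lambda)$ is at most $e^{-\min(\lambda,1)}$. Indeed, for $\lambda\le1$ the mode is zero, and adding an independent variable cannot increase the largest atom.

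Let $\mu_j=e^{-c}c^j/j!$ and $\mu=\max_j\mu_j$. Fourier inversion and the inequality $1-\cos t\ge2t^2/\pi^2$ on $[-\pi,\pi]$ give

$$\mu\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-c(1-\cos t)}\,dt\le\sqrt{\frac{\pi}{8c}}.$$

The numbers of children of the root that have exactly $j$ children are independent $\mathrm{Poisson}(c\mu_j)$ variables. Therefore

$$-\log p_2(\tau)\ge\sum_j\min(c\mu_j,1)\ge\frac{c}{\max(1,c\mu)}\ge\min\big(c,\sqrt{8c/\pi}\big)\ge2.1\log c.$$

The last step uses $c\ge e\log c$, $\sqrt c\ge(e/2)\log c$ and $(e/2)\sqrt{8/\pi}>2.1$. Truncating at depth two gives $p_L(\tau)\le q$ for all $L\ge2$.

If $L\ge3$ and $\tau$ has $n_\sigma$ branches of type $\sigma$, then

$$c\,p_L(\tau)=ce^{-c}\prod_\sigma\frac{(c\,p_{L-1}(\sigma))^{n_\sigma}}{n_\sigma!}\le\prod_\sigma(c\,p_{L-1}(\sigma))^{n_\sigma}.$$

Induction on $L$ gives $c\,p_L(\tau)\le(cq)^z\le c^{-z}$. ∎

We will sum over about $n^2$ competing paths, so the usual coupling with branching processes has too large an error. Allowing a few exceptional trees reduces it.

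**Lemma A.3.** *Let $H$ have $O(\log n)$ nodes and let $L=O(\log\log n)$. Under $\mathbb P_H$, the graph can be coupled with independent copies $(T_x)_{x\in V(H)}$ of $T$ as follows. Call $x$ spoiled if $S_L(x;H)\not\cong T_x|_L$. For every fixed $k\ge0$,*

$$\mathbb P_H(\text{more than }2k\text{ nodes are spoiled})\le n^{-k-1+o(1)}.$$

*Moreover, whp the edges outside $H$ that meet a node at distance less than $L$ from $H$ form disjoint trees, each containing one node of $H$.*

*Proof.* Generate the $T_x$ from independent Poisson variables, one for each possible position in each tree. Explore $G-E(H)$ breadth-first from all of $V(H)$, processing the nodes of depth less than $L$.

Suppose $m$ nodes have been discovered when $y$ is processed. Its number of undiscovered neighbors is $\mathrm{Bin}(n-m,c/n)$. Couple this with the unused Poisson variable at the position of $y$, so that they differ with probability at most $(c^2+cm)/n$. Then test the unexposed pairs joining $y$ to previously discovered nodes. Call each mismatch, and each edge found by these tests, a *fault*.

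Abort if a node has more than $\log n$ children, which has probability $n^{-\omega(1)}$. Until then, $(\log n)^{L+O(1)}=n^{o(1)}$ nodes are discovered. There are thus $n^{o(1)}$ opportunities for a fault, each with conditional probability at most $n^{-1+o(1)}$. More than $k$ faults occur with probability at most $n^{-k-1+o(1)}$.

A fault touches at most two search trees. In an untouched tree, every edge outside $H$ at a node of depth less than $L$ is a tree edge, and all offspring numbers match. Its root is therefore not spoiled. The last assertion holds when there is no fault. ∎

### A.3 Competing paths

Fix $P=(x_0,\dots,x_\ell)$ with $\ell=\log_cn+O(1)$. The *pattern* of another path $P'=(x'_0,\dots,x'_\ell)$ is the set of pairs $(i,j)$ with $x'_i=x_j$. Its *weight* is the expected number, under $\mathbb P_P$, of paths in $G$ with that pattern. Let $f$ be the number of nodes of $P'$ outside $P$.

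The disjoint pattern has weight at most $nc^\ell=O(c^{2\ell})$. Otherwise the common nodes and edges of $P$ and $P'$ form $t+1$ disjoint paths, for some $t\ge0$. Then $P'$ has $f+t$ edges outside $P$. Each common path is specified by its two starting positions, its length and its direction. Consequently,

$$\#\{\text{patterns with given }t\}\le\big(2(\ell+1)^3\big)^{t+1},\qquad\text{weight}\le c^f(c/n)^t.\tag{2}$$

The total weight of all patterns is $O(n^2)$. Call a pattern *aligned* if $t=0$ and all its pairs have the form $(i,i)$.

**Lemma A.4.** *Typically, for every shortest $u$–$v$ path $P$, every path with the same $2$-word as $P$ has an aligned pattern with $f<K$.*

*Proof.* Fix $P'$, put $H=P\cup P'$, and work under $\mathbb P_H$. Let $D=|\{i:x_i\ne x'_i\}|$, so that $D\ge f$. By Lemma A.1, equal words imply $S_2(x_i;P)\cong S_2(x'_i;P')$ for all $i$.

Apply Lemma A.3 with $k=2$. Its error $n^{-3+o(1)}$, multiplied by the total weight, is $o(1)$. We may therefore restrict to the event that at most four nodes are spoiled.

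Suppose first that the paths meet. Call the ends of the $t+1$ common paths *special*. At any other node, the side tree relative to a path containing it equals the side tree relative to $H$.

Form a multigraph with an edge $x_ix'_i$ for each of the $D$ differing positions. It is loopless and has maximum degree at most two. Deleting the special and spoiled nodes leaves at least $D-4t-12$ edges. A spanning forest retains at least half of them.

Across every edge $xy$ of this forest, equal words force $T_x|_2\cong T_y|_2$. For a fixed forest, expose the trees outward from a root of each component. By Lemma A.2, each edge contributes a factor at most $q$. There are at most $(2D+1)^4$ choices for the relevant spoiled nodes. The expected number of matching paths with a given pattern is therefore at most

$$c^f(c/n)^t(2D+1)^4q^{D/2-2t-6}\le q^{-6}\Big(\frac{c}{q^2n}\Big)^t(2D+1)^4c^{-D/20}.\tag{3}$$

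We now sum over patterns.

- By (2) and (3), patterns with $t\ge1$ contribute $n^{-1+o(1)}$.
- A non-aligned pattern with $t=0$ is a nonzero shift or a reflection of an interval. It has at most one fixed position, so $D\ge\ell$. These $O(\ell^3)$ patterns contribute $o(1)$.
- An aligned pattern has $D=f$, and there are at most $D+1$ of them for each $D$. Those with $f\ge K$ contribute $O\big(\sum_{D\ge K}D^5c^{-D/20}\big)$, which tends to zero with $K$.
- For the disjoint pattern, the multigraph is a matching with $\ell+1$ edges, and at least $\ell-3$ avoid spoiled nodes. It contributes $O(c^{2\ell}\ell^4q^{\ell-3})=O(\ell^4c^{-\ell/10})=o(1)$.

Markov's inequality and (1) complete the proof. ∎

It remains to examine competitors that differ only near the ends. Call $u'$ a *$(K,L)$-twin* of $u$ if $u'=u$, or if $G$ contains a path

$$F=(u=x_0,x_1,\dots,x_a=x'_a,\dots,x'_1,x'_0=u'),\qquad 1\le a\le K,$$

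with $S_L(x_i;F)\cong S_L(x'_i;F)$ for all $i<a$, features included.

**Lemma A.5.** *Fix $K$ and $L\ge2$. With probability at least $1-C\alpha_c^L-o(1)$, where $C$ depends only on $c$, the pair $(u',v')$ is automorphic to $(u,v)$ for all $(K,L)$-twins $u'$ of $u$ and $v'$ of $v$.*

*Proof.* The expected number of paths of length $2a$ from $u$ is at most $c^{2a}$. Consider paths $F$ as above in which some matched pair of side trees reaches depth $L$. By Lemmas A.2 and A.3, their expected number is at most

$$\sum_{a\le K}c^{2a}\,a\,q^{a-1}\pi_L(c)+o(1).$$

Since $c^2q<1$, (F3) bounds this by $O(\alpha_c^L)+o(1)$, with a constant independent of $K$. The same holds at $v$, and conditioning on connectivity changes only the constant.

Otherwise all matched side trees have height less than $L$. Every edge outside $F$ at $x_i$ or $x'_i$, for $i<a$, is then a bridge leading to a tree. Indeed, an edge lying on a cycle or leading to one starts arbitrarily long non-backtracking walks.

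The components of $G-x_a$ containing $u$ and $u'$ are therefore distinct trees, each joined to $x_a$ by one edge. The side-tree isomorphisms combine into a feature-preserving isomorphism between them that sends $x_i$ to $x'_i$. Exchanging the two trees is an automorphism that maps $u$ to $u'$ and moves only nodes of $B_{2K+L}(u)$.

The same construction applies at $v$. By (F1), the two balls are disjoint whp, so the composition maps $(u,v)$ to $(u',v')$. ∎

### A.4 Proof of Theorem 4.1

**Part (i) and the upper bound in (ii).** Suppose either variant of SP4LP$_L$, with $L\ge2$, confuses $(u,v)$ with another link. Then a shortest $u$–$v$ path $P$ has the same $L$-word as a path $P'$ joining the endpoints of that link. Name these endpoints $u',v'$ in the order of $P'$.

By Lemma A.4, typically $P'$ coincides with $P$ except for an initial and a final segment. Each has fewer than $K$ nodes and is disjoint from $P$. The ambiguity is then at most $2|B_{2K}(u)||B_{2K}(v)|$. For fixed $K$, these balls have bounded expected size, which proves (i).

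By Lemma A.1(a), $u'$ and $v'$ are also $(K,L)$-twins of $u$ and $v$. Apply Lemma A.5, let $n\to\infty$, and then let $K\to\infty$. This gives the upper bound in (ii).

**The lower bound in (ii).** Let $\mathcal S$ be the set of pairs $(\tau,\tau')$ of finite rooted trees that agree up to depth $L$ but have different numbers of nodes at depth $L+1$.

Suppose two independent $\mathrm{Poisson}(c_*)$ trees reach depth $L$ and agree up to it. Given these truncations, their next generations are independent Poisson variables of mean at least $c_*$. They differ with probability at least $1-e^{-c_*}$. Hence (F3) gives

$$\sum_{(\tau,\tau')\in\mathcal S}\mathbb P(T\cong\tau)\,\mathbb P(T\cong\tau')\ge(1-\zeta)^2(1-e^{-c_*})\,\pi_L(c_*)=\Omega(\alpha_c^L).$$

For $(\tau,\tau')\in\mathcal S$, consider the following event. Some node $x$ has exactly three neighbors $u,u',z$, lying in distinct components of $G-x$. The first two components, rooted at $u$ and $u'$, are $\tau$ and $\tau'$, and the third contains $v$.

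The nodes $x,z$ must be the second and third nodes of every $u$–$v$ path. So the witnesses are unique, and the events for different pairs are disjoint. There are $(1+o(1))n^3$ choices of witnesses. Exposing the edges at $x$, then the two finite trees, and then the rest of the graph shows that the unconditional probability tends to

$$c^3e^{-c}\,\mathbb P(T\cong\tau)\,\mathbb P(T\cong\tau')\,\zeta^2.$$

On this event, with constant features, $U_L(u)=U_L(u')$. The shortest paths from $u$ and from $u'$ to $v$ differ only in their first node, so SP4LP$_L$ confuses $(u,v)$ and $(u',v)$. However, $U_{L+1}(u)$ and $U_{L+1}(u')$ have different sizes. Thus $u$ and $u'$ lie in different orbits, and the links are not automorphic. Summing over $\mathcal S$ with Fatou's lemma proves the bound.

**Part (iii).** Suppose the data seen by a model typically lie in a deterministic set of size $n^{\beta+o(1)}$. For any $\kappa>0$, only $o(n^2)$ links have data in this set that are shared by fewer than $n^{2-\beta-\kappa}$ links. Hence

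$$\text{the ambiguity of }(u,v)\text{ is at least }n^{2-\beta-o(1)}\text{ whp.}\tag{4}$$

We show that $\beta=0$ works for both kinds of model, and hence for their concatenation. Choose a constant $b>1$ such that there are at most $b^m$ rooted forests with features and at most $m$ nodes.

*Local models.* We have $\mathbb E|B_r(u)|=O(c^r)=o(\log n)$. By Markov's inequality and Lemma A.3, whp the two balls induce two disjoint trees of total size $o(\log n)$. Their distance labels are determined by $d(u,v)=O(\log n)$ and by two increments in $\{-1,0,1\}$ on each edge. This leaves $O(\log n)\cdot(9b)^{o(\log n)}=n^{o(1)}$ possibilities.

*Horizontal GDGNN.* Work under $\mathbb P_P$. Whp no node is spoiled, and then

$$|U_L(x_i)|\le X_i:=\sum_{j:\,|j-i|\le L}\big|T_{x_j}|_{L-|j-i|}\big|.$$

By (F2) and Minkowski's inequality, $\mathbb EX_i^s=O(c^{sL})$ for every fixed $s\ge1$. Take $s>\max(1,1/\varepsilon)$ and $m=\log\log n/(2\log b)$. Then

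$$\mathbb E\sum_iX_i\mathbf 1_{\{X_i>m\}}=O(\ell\,c^{sL}m^{1-s})=O\big(\log n\,(\log\log n)^{1-s\varepsilon}\big)=o(\log n).$$

So whp the colors in the bag with more than $m$ nodes form a forest of size $o(\log n)$. There are $n^{o(1)}$ such forests. At most $b^m=\sqrt{\log n}$ smaller colors exist, and their multiplicities can be chosen in at most $(\ell+2)^{\sqrt{\log n}}=n^{o(1)}$ ways.

The endpoint colors belong to the bag and add at most $(\ell+1)^2$ choices. Typically there are at most $K$ shortest paths, so the multiset of all bags also has $n^{o(1)}$ possibilities. Now (4) proves (iii).

**One layer does not suffice.** With constant features, a $1$-word is a sequence of degrees. By Lemma A.3, whp its sum is at most $(c+3)(\ell+1)$. There are at most $(e(c+3))^{\ell+1}$ sequences of $\ell+1$ positive integers with this property. For the single-path variant, (4) therefore applies with $\beta=\log_c(e(c+3))$. This is less than $2$ when $c\ge5$.

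**Part (iv).** Deeper colors determine shallower ones, so we may assume $L\le2\log_c\log n$. Fix $K$, put $L'=L-K$, and work under $\mathbb P_P$. Colors and side trees have depth $L'$ unless stated otherwise.

Call a branch *large* if it has at least $R=c^{L'-3}/2$ nodes at depth $L'-3$ below its own root. By Lemma A.2, two independent copies of $T|_{L'}$ share a large branch type with probability at most

$$c^2\sum_{\sigma\text{ large}}p_{L'-1}(\sigma)^2\le\eta:=c^{2-R}.$$

Under the hypothesis for horizontal GDGNN, $\eta=(\log n)^{-\omega(1)}$. Under the hypothesis for pure GNNs, $\eta=n^{-\omega(1)}$.

Call $x\in P$ *rich* if $S_{L'}(x;P)$ has at least four large branches. By (F2) and the Paley–Zygmund inequality, the number of large branches of $T|_{L'}$ is Poisson with mean bounded away from zero. By Lemma A.3, whp the richness indicators coincide with independent indicators of mean at least some $\delta=\delta(c)>0$. Hoeffding's inequality and a union bound show that typically:

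> **(R)** At least a fraction $\delta/2$ of the nodes are rich in every initial or final segment of $P$ with at least $K/2$ nodes, and in every segment with at least $\ell/6$ nodes.

From now on, take $K\ge48/\delta$ and restrict to (R).

*Step 1: whp no rich node $x$ shares its color with a node $y\ne x$ within distance $5K$ of $P$.*

Let $H$ consist of $P$ and a shortest path from $P$ to $y$, possibly trivial. The expected number of choices for $x$ and for a path of length at most $5K$ leaving $P$ is $O(\ell^2)$.

The tree $S_{L'}(x;H)$ has at least three large branches, and $S_{L'}(y;H)$ omits at most two branches of $U_{L'}(y)$. Equal colors thus force the two side trees to share a large branch type. By Lemma A.3, the total probability is $O(\ell^2)(\eta+n^{-1+o(1)})=o(1)$.

*Step 2: whp the endpoints $u',v'$ of every link confused with $(u,v)$ lie within distance $4K$ of $P$.*

Consider pure GNNs first. By (R), there are three rich nodes $z_1,z_2,z_3$ among the first $K$ nodes of $P$. By Step 1, their colors are distinct. Lemma A.1(b) gives nodes $y_1,y_2,y_3\in B_K(u')$ with the same respective colors.

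A smallest connected subgraph $Y$ containing the $y_i$ is a tree with at most $3K$ edges and maximum degree at most three. If $Y$ meets $P$, then $u'$ is within distance $4K$ of $P$.

The expected number of such marked trees disjoint from $P$, together with choices of the $z_i$, is $O(n)$. For each, put $H=P\cup Y$. At most three branches are deleted at $y_i$, so the side trees of $z_i$ and $y_i$ relative to $H$ must share a large branch type. If at most two nodes are spoiled, one of these three disjoint pairs is unspoiled. Lemma A.3 with $k=1$ bounds the total probability by

$$O(n)\big(3\eta+n^{-2+o(1)}\big)=o(1).$$

The same argument applies to $v'$.

Now consider horizontal GDGNN. A confused link has a path $P'$ with the same bag as $P$. By (2), patterns with $t\ge2$, and patterns with $t=1$ and $f\le\ell/2$, have total weight $o(1)$. Patterns with $t=0$ and $f<K$ give the desired conclusion. Three cases remain:

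- the disjoint pattern;
- $t=1$ and $f>\ell/2$;
- $t=0$ and $f\ge K$.

The $f$ nodes of $P$ outside $P'$ form, respectively, all of $P$, at most three segments, or at most two end segments. By (R), at least $\delta f/6$ of them are rich.

Cancelling common nodes in the two bags gives a color-preserving bijection from $V(P)\setminus V(P')$ to $V(P')\setminus V(P)$. Put $H=P\cup P'$. All these nodes have degree at most two in $H$. Hence each rich node and its partner have side trees relative to $H$ that share a large branch type.

Apply Lemma A.3 with $k=2$. As before, its error sums to $o(1)$. At least $\delta f/6-4\ge\delta f/12$ disjoint pairs of the independent trees must then share a large branch type. A union bound over the pairs gives probability at most $((\ell+1)^2\eta)^{\delta f/12}$.

There are $O(\ell^6)$ remaining patterns, each of weight $O(c^{2f})$. Since $\eta=(\log n)^{-\omega(1)}$, their total contribution is

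$$O(\ell^6)\max_{f\ge K}\Big(c^2\big((\ell+1)^2\eta\big)^{\delta/12}\Big)^f=o(1).$$

*Step 3: the endpoints are twins.*

In both models, $U_L(u')=U_L(u)$. Let $Q$ be an initial segment of $P$ of length at most $K$ ending at a rich node $x$. By Lemma A.1(b), some non-backtracking walk $Q'$ from $u'$ has the same $L'$-word. By Step 2, its last node is within distance $5K$ of $P$. By Step 1, that node is $x$.

Both walks therefore lie in $B_{2K}(u)$, which is a tree whp. They are paths of equal length with the same last node. So they either coincide, or are disjoint until they merge at a common position. By Lemma A.1(a), $u'$ is a $(K,L_0)$-twin of $u$ for every fixed $L_0$ and all large $n$. The same holds for $v'$.

Apply Lemma A.5 and let $n$, then $K$, then $L_0$ tend to infinity. This proves (iv). ∎

### A.5 Proof of Theorem 4.2

**Construction.** Let $m=2^{r+1}$ and $M=2m+1$. For $j\in\mathbb Z_M$ and $s\in\mathbb F_2$, create a hub $h(j,s)$ with feature $*$. For all $s,t\in\mathbb F_2$, add a path

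$$h(j,s),\ a(j,s,t),\ b(j,s,t),\ h(j+1,t),$$

whose inner nodes have features $s+t$ and $s+t+1$. The ten nodes with first index $j$ form *cell* $j$. The two links are $e_t=(h(0,0),h(m,t))$ for $t\in\mathbb F_2$.

**SP4LP distinguishes the links.** The shortest paths of $e_t$ pass through hubs $h(0,s_0),\dots,h(m,s_m)$ with $s_0=0$ and $s_m=t$. Add modulo two the features that immediately follow a hub. In the forward direction the result is $\sum_j(s_j+s_{j+1})=t$. In the backward direction it is $t+m=t$. Thus the feature sequence of any shortest path reveals $t$.

**Horizontal GDGNN confuses them.** Every hub has two neighbors with each binary feature. Every other node is adjacent to one hub and to one node with the opposite binary feature. Colors of every depth therefore depend only on the feature. Both links have $2^{m-1}$ shortest paths, each with $m+1$ hubs, $m$ zeros and $m$ ones. Their bags agree.

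**Models of rank at most $r$ confuse them.** For $\epsilon\in\mathbb F_2^M$, define $g_\epsilon$ by

$$h(j,s)\mapsto h(j,s+\epsilon_j),\qquad a(j,s,t)\mapsto a(j,s+\epsilon_j,t+\epsilon_{j+1}),$$

and likewise on the $b$-nodes. Every $g_\epsilon$ is an automorphism of $G^\circ$ that preserves each cell. The map $g=g_{(1,\dots,1)}$ also preserves features.

We prove the following claim by induction on $k$. Let $I<J$ be disjoint intervals of cells in $\{1,\dots,M-1\}$, each with at least $2^k$ cells and containing no entry of $\bar w$. Obtain $\bar w'$ by applying $g$ to the entries between $I$ and $J$. Then $\mathrm{tp}_k(\bar w)=\mathrm{tp}_k(\bar w')$.

For $k=0$, choose $i\in I$ and $j\in J$, and let $\epsilon$ be the indicator of $\{i+1,\dots,j\}$. Then $g_\epsilon(\bar w)=\bar w'$. Corresponding entries are equal or related by $g$, so their orbits under $\mathrm{Aut}(G)$ agree too.

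For the step from $k$ to $k+1$, split each interval into an inner and an outer part, each with at least $2^k$ cells. Let $\psi$ act as $g$ on the inner parts and the cells between them, and as the identity elsewhere. This is a bijection of $V$.

Given a node $z$ in one of the four parts, replace its interval by the other part of that interval. For any other $z$, keep both intervals. In either case the induction hypothesis gives

$$\mathrm{tp}_k(\bar w,z)=\mathrm{tp}_k(\bar w',\psi(z)).$$

It also gives $\mathrm{tp}_k(\bar w)=\mathrm{tp}_k(\bar w')$, which proves the claim. Taking $I=\{1,\dots,m-1\}$ and $J=\{m+1,\dots,2m\}$ yields $\mathrm{tp}_r(e_0)=\mathrm{tp}_r(e_1)$.

**The upper bound.** Suppose a tuple contains $x,y$ with $d(x,y)\le2^k$. We show that its $\mathrm{tp}_k$ determines the multiset of sequences of node orbits along shortest $x$–$y$ paths. Since $\mathrm{tp}_0$ determines distances between entries, this is immediate when $d(x,y)\le1$.

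Otherwise, split each shortest path at its node $z$ at distance $\lfloor d(x,y)/2\rfloor$ from $x$. The eligible nodes $z$ are recognized by their distances to $x$ and $y$. By induction, $\mathrm{tp}_{k-1}$ of the extended tuple determines the multisets for both halves. Concatenate these and pool over $z$.

Node orbits determine colors of every depth, and $\mathrm{tp}_0$ recognizes disconnected pairs. Hence rank $\lceil\log_2n\rceil$ suffices for SP4LP. ∎

### A.6 Proof of Proposition 4.3

Theorem 4.2 with $r=2$ gives links that SP4LP distinguishes and all four baselines confuse.

For the converse, take the disjoint union of the Heawood graph, which is the incidence graph of the Fano plane, and the prism $C_5\square K_2$. Use constant features. The graph is cubic, so all nodes have the same color at every depth.

Let $e$ be a non-incident point–line pair in the Heawood graph, and let $e'=((0,0),(2,1))$ in the prism. Both links have distance three and exactly three shortest paths, so SP4LP confuses them. Each baseline distinguishes them.

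- **Vertical GDGNN.** It pools six nodes for $e$ and four for $e'$. Sums of a nonzero constant embedding differ.
- **BUDDY.** The number of nodes at distance one from the first endpoint and two from the second is three for $e$ and two for $e'$.
- **Neo-GNN.** On a regular graph, its two-hop structural score is proportional to the entry of $(A+\beta A^2)^2$, where $A$ is the adjacency matrix and $\beta>0$. The entries of $A^2$ and $A^3$ agree on the two links. The entries of $A^4$ are $0$ and $4$.
- **NCNC.** It weights each neighbor of one endpoint by an NCN score with the other endpoint. Here that score is an arbitrary function $\varphi$ of their number of common neighbors. The total weights are $6\varphi(1)$ and $2(\varphi(0)+\varphi(1)+\varphi(2))$, which differ for a suitable $\varphi$. ∎
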